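\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal Switching with Memory under Control-Dependent Information and Application to Controlled SDDEs}
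\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon optimal switching between finitely many modes when both the reward and the operator's information depend on the earlier switches. Rewards are uniformly integrable and satisfy a semicontinuity condition, and switching costs are non-negative with no free loops. We obtain optimal non-randomized controls in two settings. In the first, each switching history has its own filtration. These filtrations are arbitrary, subject to perfect recall, but are regularized in the switching times, much as a single filtration is made right-continuous. In the second, the switches decide which linear functionals of a Gaussian process are observed, and there is no regularization in the switching times. Here an optimal control exists for every bounded upper semicontinuous reward if and only if the mean-square estimation errors along deterministic histories are lower semicontinuous. Both results apply to stochastic delay differential equations (SDDEs) with Lipschitz coefficients, controlled volatility and jumps. They extend Perninge's existence theorem for such equations, in which the filtration is fixed.
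\end{abstract}

\section{Introduction}
An optimal switching problem asks when to move a system between the modes in a finite set $\cI=\{1,\ldots,m\}$, given that every move has a price. The valuation of mines \cite{BS} and of power plants \cite{CL} are the classical examples. A control is a list $u=(\tau_1,\beta_1,\ldots,\tau_N,\beta_N)$ of switching times and new modes, and the operator maximizes
\begin{equation}\label{eq:J}
J(u):=\E\Big[\Psi(u)-\sum_{j=1}^Nc_{\beta_{j-1},\beta_j}(\tau_j)\Big].
\end{equation}
In the classical problem the reward $\Psi(u)$ accrues at a rate that depends on the control only through the current mode.

For that problem, Djehiche, Hamad\`ene and Popier \cite{DHP} constructed an optimal control from a system of Snell envelopes. Signed costs were treated in \cite{Martyr}, and $\varepsilon$-optimal controls for c\`adl\`ag costs in \cite{HJO}. Perninge \cite{P} proved existence for rewards with memory, where $\Psi$ depends on the whole list $u$. He assumed a quasi-left continuous filtration and regularity of a family of value processes, and verified the latter for controlled SDDEs. The result has since been extended to impulse control of functional equations \cite{JP}, to infinite horizons and partial information \cite{Pinf}, and to nonlinear expectations \cite{Pnl}. The related multiple stopping problem is solved in \cite{KQR} under uniform continuity conditions.

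In these works, as in the partially observed problem of \cite{LNO}, the filtration is given before the control is chosen. In the present work we let the switches affect what the operator learns.

The hydro-power problem that motivates \cite{P} shows why this matters. The condition of a turbine is revealed only while it runs, and a remote reservoir may be gauged only when a crew goes there to change the settings. Such information can be discontinuous in the control. Two readings of the reservoir volume in quick succession almost reveal the current inflow, while two simultaneous readings are worth no more than one. A limit of admissible controls may therefore use information that is lost in the limit, and an optimal control may fail to exist.

Our contribution has two parts. Both concern uniformly integrable rewards, non-negative costs without free loops, and the regularity condition of Assumption~\ref{ass:reg}. That condition holds for pathwise upper semicontinuous net rewards, and for the SDDEs of \cite{P} with quasi-left continuous costs.

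First, we attach an arbitrary filtration to each switching history and require only that nothing is forgotten. We regularize this family by letting the operator use whatever is determined by the information in every neighbourhood of her history. Then an optimal control exists (Theorem~\ref{thm:local}). No Markov property, independence, domination or quasi-left continuity of the filtrations is needed. For a single filtration the admissible controls are the usual ones.

Second, we consider exact linear observations of a Gaussian process, without regularization in the switching times. We show that optimal controls exist for all such data \emph{if and only if} the estimation errors along deterministic histories are lower semicontinuous (Theorem~\ref{thm:gauss}). The criterion holds for scalar readings, taken at the switching times, of a linear SDDE whose observed coordinate is noisy in every mode. It fails for readings of the volume of a reservoir with Brownian inflow.

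We do not construct the verification family of \cite{P} or describe the optimal control by hitting times. Our regularity condition also has a different form from the one in \cite{P}; Remark~\ref{rem:compare} compares them.

The closest earlier works on controlled information known to us are \cite{BB} and \cite{Dalang}. Baras and Bensoussan \cite{BB} schedule noisy sensors for a Markov diffusion, using a change of measure. Dalang \cite{Dalang} treats the two-armed bandit in a right-continuous two-parameter filtration by randomization. The plan of passing to a randomized limit and then removing the randomization comes from optimal stopping \cite{BC,EMS}; see also \cite{BL}. We describe information by product $\sigma$-fields in the spirit of Witsenhausen \cite{Wit}, and pass from behavioural to mixed strategies as Aumann does \cite{Aumann}. The measurability property in the proof of Theorem~\ref{thm:local} is modelled on the local sets of Schramm and Sheffield \cite{SS}. The criterion in Theorem~\ref{thm:gauss} is a linear version of Kud\=o's upper limit of $\sigma$-fields \cite{Kudo}.

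Section~\ref{sec:prel} contains the model and the assumptions. Section~\ref{sec:red} reduces existence to a closure property of the information, which Section~\ref{sec:exist} establishes in the two settings. Section~\ref{sec:sdde} treats SDDEs.

\section{Preliminaries}\label{sec:prel}
Fix $T\in(0,\infty)$, $m\geq2$ and an initial mode $b_0\in\cI$. Let $(\Omega,\cF,\Prob)$ be a complete probability space with a filtration $\bbF=(\cF_t)_{t\ge0}$ satisfying the usual conditions, where $\cF_t=\cF_T$ for $t>T$. This filtration is only an upper bound on what the operator may know, and $\cF_t\equiv\cF$ is allowed. We use the following notation.
\begin{itemize}
\item $\cD^j$ is the compact set of \emph{histories} $y=(t_1,b_1,\ldots,t_j,b_j)$ with $0\le t_1\le\cdots\le t_j\le T$ and $b_i\in\cI\setminus\{b_{i-1}\}$. We put $t_0:=0$, $t(y):=t_j$ and $b(y):=b_j$.
\item $\cD$ is the topological sum of the $\cD^j$, $j\ge0$. For $x\in\cD$, $N(x)$ is the number of switches, and $t_i:=\infty$ for $i>N(x)$. For $j\le N(x)$, the first $j$ switches form $x|_j$. An event that refers to $x|_j$ is understood to be contained in $\{N\ge j\}$.
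\item $\cU$ is the set of $\cD$-valued random variables $u=(\tau_1,\beta_1,\ldots,\tau_N,\beta_N)$ such that each $\tau_j$ is an $\bbF$-stopping time and $\beta_j$ is $\cF_{\tau_j}$-measurable on $\{\tau_j<\infty\}$.
\item An \emph{integrand} is an $\cF\otimes\cB(\cD)$-measurable real function $R$, and $R(u):=R(\omega,u(\omega))$. It is continuous, or upper semicontinuous (usc), if every $R(\omega,\cdot)$ is.
\end{itemize}

\subsection{Problem formulation}
\begin{defn}\label{def:info}
An \emph{information structure} is a family of $\sigma$-fields $\cO^j_t\subset\cF\otimes\cB(\cD^j)$, $j\ge0$, $t>0$, that is non-decreasing in $t$, contains the sets $\Omega\times B$ with $B$ Borel, and satisfies
\begin{equation}\label{eq:sub}
A\cap\{t(y)<t\}\in\cF_t\otimes\cB(\cD^j)\qquad\text{for all }A\in\cO^j_t.
\end{equation}
A \emph{strategy} is a sequence of maps $\theta_j(\omega,y)\in[t(y),T]\cup\{\infty\}$ and $\alpha_j(\omega,y)\in\cI\setminus\{b(y)\}$ on $\Omega\times\cD^j$ such that $\{\theta_j<t,\ \alpha_j=b\}\in\cO^j_t$ for all $t$ and $b$. Its outcome $u$ is given by
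\[
(\tau_{j+1},\beta_{j+1}):=(\theta_j,\alpha_j)(\omega,u|_j),
\]
and ends when $\theta_j=\infty$. The set $\cA$ of \emph{admissible controls} consists of the outcomes that have a.s.\ finitely many switches.
\end{defn}

Thus $\cO^j_t$ describes what is known before time $t$ if $j$ switches have been made. By \eqref{eq:sub} and induction on $j$, we have $\cA\subset\cU$.

The reward is a family of random variables $(\Psi(u))_{u\in\cU}$ such that
\begin{equation}\label{eq:loc}
\Psi(u)=\Psi(u')\quad\text{a.s.\ on }\{u=u'\}.
\end{equation}
Every integrand defines such a family. The switching costs $c_{b,b'}$ are measurable processes, and $C(x):=\sum_{j\le N(x)}c_{b_{j-1},b_j}(t_j)$.

\begin{ass}\label{ass:basic}
\begin{enumerate}[(i)]
\item The family $(\Psi(u))_{u\in\cU}$ is uniformly integrable.
\item The costs $c_{b,b'}(t)$ are non-negative and dominated by one integrable random variable.
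\item There is an $\epsilon>0$ such that, a.s., every non-empty sequence of successive switches that ends in the mode where it started costs at least $\epsilon$.
\end{enumerate}
\end{ass}

\noindent\textbf{Problem 1.} With $J$ as in \eqref{eq:J}, find $u^*\in\cA$ such that $J(u^*)=v:=\sup_{u\in\cA}J(u)$.\medskip

Under Assumption~\ref{ass:basic} the value $v$ is finite. Any $m$ successive switches contain a loop, so $C\ge\epsilon(N/m-1)$. Hence every maximizing sequence $(u^n)$ satisfies
\begin{equation}\label{eq:tight}
\limsup_n\E[N(u^n)]<\infty.
\end{equation}

\subsection{Stable convergence}
For a probability kernel $\mu$ from $\Omega$ to $\cD$, write $\mu(R):=\int R(\omega,x)\mu_\omega(dx)$. We call $\mu$ the \emph{stable limit} of $(u^n)$ if $\E[R(u^n)]\to\E[\mu(R)]$ for every bounded continuous integrand $R$. We use the basic theorem on Young measures; see \cite{Balder}.

\begin{thm}\label{thm:young}
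A sequence of $\cD$-valued random variables with tight laws has a subsequence $(u^n)$ with a stable limit $\mu$. Along it, $\limsup_n\E[R(u^n)]\le\E[\mu(R)]$ for every bounded usc integrand $R$.
\end{thm}

If $\varphi:\cD\to\R$ is bounded and continuous, then $\mu(\varphi)$ is the weak $L^2$-limit of $\varphi(u^n)$. It is therefore measurable for any complete $\sigma$-field for which all the $\varphi(u^n)$ are measurable.

\subsection{An additional assumption on regularity}
\begin{ass}\label{ass:reg}
There are a maximizing sequence $(u^n)\subset\cA$ and bounded usc integrands $R_k$ such that
\begin{enumerate}[(a)]
\item $\limsup_k\liminf_n\E[R_k(u^n)]\ge v$;
\item $\sup_k\sup_{u\in\cA}\E[R_k(u)]<\infty$, and $\limsup_k\E[R_k(u)]\le J(u)$ for each $u\in\cA$.
\end{enumerate}
\end{ass}

This can be checked without reference to the information structure. We call $u'\in\cU$ an \emph{$\eta$-delay} of $u\in\cU$ if the two controls have the same number of switches and the same modes, and $\tau_j\le\tau'_j\le\tau_j+\eta$ for all $j$. A family $\Phi$ satisfying \eqref{eq:loc} is \emph{insensitive to delays} if, for every $k$,
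\[
\lim_{\eta\to0}\ \sup\big\{\E|\Phi(u)-\Phi(u')|:\ N(u)\le k,\ u'\text{ is an $\eta$-delay of }u\big\}=0.
\]

\begin{lem}\label{lem:reg}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}[(i)]
\item If each of $\Psi$ and $-C$ is either a usc integrand or insensitive to delays, then Assumption~\ref{ass:reg} holds for every information structure.
\item If the $c_{b,b'}$ are $\bbF$-adapted, c\`adl\`ag and quasi-left continuous, then $C$ is insensitive to delays.
\item Suppose that $\Psi$ is an integrand and that $\Psi$ and $C$ are a.s.\ jointly right-continuous in the switching times. If Problem~1 has a solution, then Assumption~\ref{ass:reg} holds.
\end{enumerate}
\end{lem}

\begin{proof}
Let $[z]_L:=(-L)\vee(z\wedge L)$. For $r\in[0,1]$, let $\Gamma^{\eta,r}$ replace each switching time $t$ by $T\wedge\eta\lceil t/\eta+r\rceil$. For $u\in\cU$, $\Gamma^{\eta,r}u$ is a $2\eta$-delay of $u$. If $\Phi$ satisfies \eqref{eq:loc}, put
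\[
\Phi^{k,\eta,L}(x):=\one_{\{N(x)\le k\}}\int_0^1[\Phi(\Gamma^{\eta,r}x)]_L\,dr.
\]
This involves the values of $\Phi$ at finitely many deterministic controls only. If $x$ and $x'$ have the same modes, then $\Gamma^{\eta,r}x=\Gamma^{\eta,r}x'$ outside a set of $r$ of measure at most $\sum_j|t_j-t_j'|/\eta$. So $\Phi^{k,\eta,L}$ is a bounded continuous integrand.

(i) Let $\Phi$ be $\Psi$ or $-C$. For fixed $k$, the variables $\Phi(u)\one_{\{N\le k\}}$ are uniformly integrable. Hence there is a bounded usc integrand $\Phi_k$ with
\[
\sup_{u\in\cU}\E\big|\Phi_k(u)-\Phi(u)\one_{\{N\le k\}}\big|\le1/k.
\]
In the usc case take $[\Phi]_L\one_{\{N\le k\}}$ with $L$ large. In the other case take $\Phi^{k,\eta,L}$ with $L$ large and $\eta$ small, and apply \eqref{eq:loc} and insensitivity to $u$ truncated after $k$ switches. Let $R_k$ be the sum of the two integrands. Then $\E[R_k(u)]\le2+\sup_{\cU}\E|\Psi|$, and $\E[R_k(u)]\to J(u)$ by dominated and monotone convergence. This is (b). For any maximizing sequence,
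\[
J(u^n)\le\E[R_k(u^n)]+2/k+\E\big[|\Psi(u^n)|;N(u^n)>k\big],
\]
so (a) follows from \eqref{eq:tight} and uniform integrability.

(ii) Let $c$ be one of the costs, fix $a>0$, and let $A_t$ count the jumps of $c$ in $(0,t]$ that exceed $a$ in size. By quasi-left continuity, $A\wedge n$ has a continuous compensator $\tilde A^n$, which is integrable. For stopping times $\tau\le\tau'\le(\tau+\eta)\wedge T$,
\[
\Prob[A_{\tau'}>A_\tau]\le\Prob[A_T>n]+\E\Big[\sup_{|t-s|\le\eta}|\tilde A^n_t-\tilde A^n_s|\Big].
\]
So the left side tends to $0$ with $\eta$, uniformly in $\tau$ and $\tau'$. Since $c$ is c\`adl\`ag, $A_{\tau'}=A_\tau$ implies $|c(\tau')-c(\tau)|\le2a$ once $\eta$ is below a positive threshold that depends only on $\omega$ and $a$. Domination now gives $\sup\E|c(\tau')-c(\tau)|\to0$.

(iii) Let $u^*$ be optimal. Put $u^n:=u^*$ and $R_k:=(\Psi-C)^{k,\eta_k,L_k}$, where $\eta_k\to0$ and $L_k\to\infty$. For each $u$ we have $R_k(u)\to\Psi(u)-C(u)$ a.s. The upper bounds $\int_0^1\Psi^+(\Gamma^{\eta_k,r}u)\,dr$ are uniformly integrable in $k$ and $u$, so Fatou's lemma gives (b). By uniform integrability we can choose $\eta_k$ and $L_k$ so that $\E[R_k(u^*)]$ is within $1/k$ of $\E[\Psi(u^*)-C(u^*);N(u^*)\le k]$. This gives (a).
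\end{proof}

\begin{rem}\label{rem:compare}
The standing assumptions of \cite{P} include Assumption~\ref{ass:basic} and right-continuity in the switching times. Under them, part (iii) shows that Assumption~\ref{ass:reg} is necessary for existence. It therefore excludes none of the problems solved in \cite{P}. This comparison uses the theorem of \cite{P} and is not a new proof of it. For the SDDEs of \cite{P} we verify Assumption~\ref{ass:reg} directly in Section~\ref{sec:sdde}.
\end{rem}

\section{A reduction theorem}\label{sec:red}
A kernel $\mu$ defines the probability measure $Q(d\omega,dx):=\Prob(d\omega)\mu_\omega(dx)$. We regard a $\sigma$-field on $\Omega\times\cD^j$ as one on $\{N\ge j\}\subset\Omega\times\cD$, through the map $(\omega,x)\mapsto(\omega,x|_j)$.

\begin{defn}
The kernel $\mu$ is \emph{behavioural at stage $j$} if, for all $t>0$ and $b\in\cI$, the conditional probability
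\begin{equation}\label{eq:beh}
Q\big[t_{j+1}<t,\ b_{j+1}=b\ \big|\ \omega,\,x|_j\big]
\end{equation}
has an $\cO^j_t$-measurable version on $\{N\ge j\}$. The information structure is \emph{closed} if every stable limit of admissible controls is behavioural at all stages.
\end{defn}

For $u\in\cA$, the kernel $\delta_u$ is behavioural at all stages by Definition~\ref{def:info}.

\begin{thm}\label{thm:red}
If the information structure is closed and Assumptions~\ref{ass:basic} and \ref{ass:reg} hold, then Problem~1 has a solution.
\end{thm}

\begin{proof}
Take $(u^n)$ and $(R_k)$ from Assumption~\ref{ass:reg}. By \eqref{eq:tight} and Theorem~\ref{thm:young}, a subsequence has a stable limit $\mu$, and $\mu$ is behavioural at all stages. We write $\mu$ as a mixture of admissible controls and show that almost all of them are optimal.

\medskip\noindent\textbf{Step 1.} Fix $j$. For rational $q>0$, let $F_{q,b}$ be an $\cO^j_q$-measurable version of \eqref{eq:beh} with $t=q$. Put $F_{0,b}:=0$ and $F_q:=\sum_bF_{q,b}$. Given $r_j\in(0,1)$, let
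\[
\theta_j:=t(y)\vee\inf\{q:F_q>r_j\},
\]
changed to $\infty$ where it exceeds $T$. Then $\{\theta_j<t\}\in\cO^j_t$ for all $t$. For $s\in[0,T]$, let $[q_n,q_n')$ be the dyadic interval of length $2^{-n}$ that contains $s$, and put
\[
\pi_b(\omega,y,s):=\limsup_n\frac{F_{q_n',b}-F_{q_n,b}}{F_{q_n'}-F_{q_n}}.
\]
A quotient that is undefined or outside $[0,1]$ is read as $0$. On $\{s<t\}$, the function $\pi_b$ is $\cO^j_t\otimes\cB([0,T])$-measurable. Given $r'_j\in(0,1)$, let $\alpha_j$ be the least $b\ne b(y)$ with $\sum_{b'\le b}\pi_{b'}(\omega,y,\theta_j)>r_j'$. If there is none, or if $\theta_j=\infty$, take the least $b\neq b(y)$. For every $r=(r_j,r_j')_{j\ge0}$ this defines a strategy. Its outcome $u^r$ is jointly measurable in $(\omega,r)$.

Now let the coordinates of $r$ be independent and uniform. For $Q$-a.e.\ $(\omega,x|_j)$, the $F_{q,b}$ are the values on $[0,q)\times\{b\}$ of the conditional law of $(t_{j+1},b_{j+1})$. Then $\theta_j$ is a quantile of the law of $t_{j+1}$. By martingale convergence, $\pi_b$ is the conditional probability of $b_{j+1}=b$ given also $t_{j+1}=s$. So $(\theta_j,\alpha_j)$ has the conditional law of $(t_{j+1},b_{j+1})$. By induction on $j$, the pair $(\omega,u^r)$ has law $Q$ under $\Prob\otimes dr$. In particular $N(u^r)<\infty$ a.s.\ for a.e.\ $r$, and for these $r$ we have $u^r\in\cA$.

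\medskip\noindent\textbf{Step 2.} By Assumption~\ref{ass:reg}, Theorem~\ref{thm:young} and Fatou's lemma,
\[
v\le\limsup_k\E[\mu(R_k)]=\limsup_k\int\E[R_k(u^r)]\,dr\le\int\limsup_k\E[R_k(u^r)]\,dr.
\]
The last integrand is at most $J(u^r)\le v$ for a.e.\ $r$. Hence $J(u^r)=v$ for a.e.\ $r$.
\end{proof}

\section{Existence}\label{sec:exist}
It remains to decide when an information structure is closed. This is not automatic, because conditioning on $x|_j$ does not commute with weak limits.

\subsection{General filtrations with perfect recall}
For each $y\in\cD$, let $(\cF^y_s)_{t(y)\le s\le T}$ be a filtration with $\cF^y_s\subset\cF_s$. We assume \emph{perfect recall}:
\[
\cF^y_s\subset\cF^{(y,s,b)}_s\qquad\text{whenever }(y,s,b)\in\cD.
\]
For open $O\subset\cD^j$ and $t>0$, let $\cG(O,t)$ be generated by the null sets and all $\cF^y_s$ with $y\in O$ and $s<t$. The \emph{local information structure} of the family is
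\[
\cO^j_t:=\big\{A:\ A\cap(\Omega\times O)\in\cG(O,t)\otimes\cB(\cD^j)\text{ for every open }O\subset\cD^j\big\}.
\]
Taking $O=\cD^j$ gives \eqref{eq:sub}.

\begin{rem}\label{rem:local}
After the history $y$, the events on which a switch at time $s$ can be based are those in
\[
\bar\cF^y_s:=\bigcap_{O\ni y,\ t>s}\cG(O,t).
\]
This is the analogue of $\cF_{s+}$. In general it can be strictly larger than $\cF^y_s$. The two coincide in the following cases, in which all filtrations are complete and right-continuous.
\begin{enumerate}[(a)]
\item $\cF^y_s=\cF_s$. Then $\cA=\cU$, because $u\in\cU$ is the outcome of the strategy with $\theta_j=\tau_{j+1}\vee t(y)$ and with $\alpha_j=\beta_{j+1}$ wherever this is defined and differs from $b(y)$. This is the setting of \cite{P}.
\item $\cF^y_s$ depends on $y$ only through $(b_1,\ldots,b_j)$. For example, each switch may deliver a test result or open a new source of data.
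\item $\cF^y_s=\mathcal H_{a(y,s)}$, where $a(y,s)\in\R_+^m$ lists the time spent in each mode and $\mathcal H$ is any $m$-parameter filtration. This is a bandit whose arms may be dependent.
\end{enumerate}
\end{rem}

\begin{thm}\label{thm:local}
The local information structure of any family with perfect recall is closed. Consequently, under Assumptions~\ref{ass:basic} and \ref{ass:reg}, Problem~1 has a solution for this structure.
\end{thm}

\begin{proof}
For open $O\subset\cD^j$, put $O_t:=\{y\in O:t(y)<t\}$. We consider two properties of a kernel $\mu$, each required for all open $O\subset\cD^j$ and all $t>0$:
\begin{itemize}
\item[$(A_j)$] $\mu(x|_j\in B)$ is $\cG(O,t)$-measurable for all Borel $B\subset O_t$;
\item[$(B_j)$] $\mu(x|_{j+1}\in B)$ is $\cG(O,t)$-measurable for all Borel $B\subset\{(y,s,b)\in\cD^{j+1}:y\in O,\ s<t\}$.
\end{itemize}
Property $(A_0)$ always holds.

\medskip\noindent\textbf{Step 1.} We show that $(B_j)$ implies $(A_{j+1})$. Let $O\subset\cD^{j+1}$ be open and $(z,s,b)\in O_t$. Choose $\eta\in(0,t-s)$ and an open $O'\ni z$ such that $(z',s',b)\in O$ whenever $z'\in O'$, $|s'-s|<\eta$ and $t(z')\le s'\le T$. If $z'\in O'$ and $s''\in[t(z'),T]$ is less than $s+\eta$, then $s':=s''\vee s$ satisfies these conditions. By perfect recall,
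\[
\cF^{z'}_{s''}\subset\cF^{z'}_{s'}\subset\cF^{(z',s',b)}_{s'}\subset\cG(O,t).
\]
Thus $\cG(O',s+\eta)\subset\cG(O,t)$. The open sets $\{z'\in O',\ s'<s+\eta\}\subset\cD^{j+1}$ obtained in this way cover $O_t$, and countably many of them suffice. Split $B\subset O_t$ into disjoint Borel subsets of these sets and apply $(B_j)$ to each piece.

\medskip\noindent\textbf{Step 2.} We show that a stable limit of admissible controls has all the properties. First let $\mu=\delta_u$ with $u\in\cA$, and assume $(A_j)$. For $B$ as in $(B_j)$, the set
\[
A:=\{(\omega,y):\theta_j<t,\ (y,\theta_j,\alpha_j)\in B\}
\]
belongs to $\cO^j_t$ and is contained in $\Omega\times O_t$. So it belongs to $\cG(O,t)\otimes\cB(O_t)$. By $(A_j)$ and a monotone class argument, the event $\{u|_{j+1}\in B\}=\{(\omega,u|_j)\in A\}$ is in $\cG(O,t)$. This is $(B_j)$. By Step~1 and induction, $\delta_u$ satisfies $(B_j)$ for all $j$.

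Now let $\mu$ be a stable limit of admissible controls. The set $\{y\in O,\ s<t\}$ is open in $\cD^{j+1}$. If $\varphi$ is continuous with compact support in it, then $\varphi(x|_{j+1})\one_{\{N>j\}}$ is continuous on $\cD$. Its $\mu$-integral is $\cG(O,t)$-measurable by the observation after Theorem~\ref{thm:young}. A monotone class argument gives $(B_j)$, and Step~1 gives $(A_{j+1})$.

\medskip\noindent\textbf{Step 3.} Fix $j$, $t$ and $b$. Let $\mathcal P_n$ be nested finite Borel partitions of $\cD^j$ with mesh tending to $0$. For $y\in P\in\mathcal P_n$, put
\[
F_n(\omega,y):=\frac{\mu_\omega(x|_j\in P,\ t_{j+1}<t,\ b_{j+1}=b)}{\mu_\omega(x|_j\in P)},\qquad 0/0:=0.
\]
By martingale convergence for each $\omega$, the function $F:=\one_{\{t(y)<t\}}\limsup_nF_n$ is a version of \eqref{eq:beh}. Let $O$ be open. The cell of a point of $O_t$ is eventually contained in $O_t$, so on $\Omega\times O$ we have
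\[
F=\limsup_n\sum_{P\in\mathcal P_n,\ P\subset O_t}\one_P\,F_n.
\]
Each term is $\cG(O,t)\otimes\cB(\cD^j)$-measurable, by $(B_j)$ for the numerator and $(A_j)$ for the denominator. Hence $F$ is $\cO^j_t$-measurable, and the structure is closed. Theorem~\ref{thm:red} gives the second assertion.
\end{proof}

\subsection{Gaussian observations}
The local structure pools the information of all nearby histories. If the operator observes a controlled state, this may tell her much more than the observations themselves do. For Gaussian observations we can avoid the pooling.

Let $G$ be a centred Gaussian random element of a separable Banach space $E$. We identify $f\in E^*$ with $f(G)\in L^2(\Prob)$. For $y\in\cD$ and $i\ge1$, we are given a time $s_i(y)\in[t(y),T]$ and a functional $\ell_i(y)\in E^*$. We assume that $s_i(y)$ and $\ell_i(y)(g)$ are Borel in $y$ for each $g\in E$. While the history is $y$, the operator receives the reading $\ell_i(y)(G)$ at time $s_i(y)$. Observation of a continuous process is covered by taking a dense set of times.

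The \emph{Gaussian information structure} is defined recursively, starting from the trivial $\sigma$-field $\cR^0$:
\begin{align*}
\cO^j_t&:=\cR^j\vee\sigma\big(\ell_i(y)(G)\one_{\{s_i(y)<t\}}:i\ge1\big),\\
\cR^{j+1}&:=\big\{A\subset\Omega\times\cD^{j+1}:\ A\cap\{t_{j+1}<t\}\in\cO^j_t\otimes\cB([0,T]\times\cI)\text{ for all }t>0\big\}.
\end{align*}
Here $\cR^{j+1}$ is what is known at the moment of switch $j+1$. We take for $\bbF$ any filtration for which \eqref{eq:sub} holds, for instance $\cF_t\equiv\cF$.

The corresponding subspaces of $L^2(\Prob)$ are given by $K(\emptyset):=\{0\}$ and
\begin{gather*}
H^-(y,t):=\overline{\operatorname{span}}\big(K(y)\cup\{\ell_i(y):s_i(y)<t\}\big),\\
H(y,t):=\bigcap_{t'>t}H^-(y,t'),\qquad K(y,s,b):=H(y,s).
\end{gather*}
By induction and Gram--Schmidt orthogonalization, the projections onto these spaces are Borel in $(y,t)$. The \emph{estimation error} of $f\in E^*$ is the deterministic function
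\[
e_f(y,t):=\dist(f,H(y,t))^2,\qquad y\in\cD,\quad t(y)\le t\le T.
\]

\begin{thm}\label{thm:gauss}
For a Gaussian information structure the following are equivalent.
\begin{enumerate}[(i)]
\item For every $f\in E^*$, the function $e_f$ is lower semicontinuous in $(y,t)$.
\item The information structure is closed.
\item Problem~1 has a solution whenever Assumptions~\ref{ass:basic} and \ref{ass:reg} hold.
\item Problem~1 has a solution whenever $c_{b,b'}\equiv1$ and $\Psi$ is a bounded usc integrand.
\end{enumerate}
\end{thm}

We first check that adaptive switching keeps the conditional laws Gaussian. Say that a law on $E$ has \emph{type $H$} if it is Gaussian, with any mean, and gives each $f\in E^*$ the variance $\dist(f,H)^2$.

\begin{lem}\label{lem:cond}
Let $\mu$ be behavioural at the stages $0,\ldots,j-1$. Under $Q$, a.s.\ on $\{N\ge j\}$, the conditional law of $G$ given $\cR^j$ has type $K(x|_j)$, and its conditional law given $\cO^j_t$ has type $H^-(x|_j,t)$.
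\end{lem}

\begin{proof}
The first assertion is trivial for $j=0$. It implies the second. Indeed, given $\cR^j$ the functionals $\ell_i(x|_j)$ and their times are fixed. Conditioning a law of type $K$ on countably many fixed functionals gives a law whose type is the closed span of $K$ and these functionals.

Suppose now that the second assertion holds for $j$ and that $\mu$ is also behavioural at stage $j$. The conditional law of $(t_{j+1},b_{j+1})$ given $(\omega,x|_j)$, restricted to $\{t_{j+1}<t\}$, is then $\cO^j_t$-measurable. So on this event, adding $(t_{j+1},b_{j+1})$ to $\cO^j_t$ does not change the conditional law of $G$.

On $\{N>j\}$ put $q_n:=2^{-n}(\lfloor2^nt_{j+1}\rfloor+1)$. Let $\mathcal S_n$ consist of the sets $A$ with $A\cap\{q_n=q\}\in\cO^j_q\otimes\cB([0,T]\times\cI)$ for all $q$. By the previous paragraph, the law of $G$ given $\mathcal S_n$ has type $H^-(x|_j,q_n)$. The $\mathcal S_n$ decrease to $\cR^{j+1}$. By reverse martingale convergence, these laws a.s.\ converge weakly to the law given $\cR^{j+1}$. A weak limit of Gaussian laws is Gaussian, and the variances converge. So the limit has type $H(x|_j,t_{j+1})=K(x|_{j+1})$.
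\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Theorem~\ref{thm:red} shows that (ii) implies (iii), and Lemma~\ref{lem:reg}(i) that (iii) implies (iv). Steps 1 and 2 prove that (i) implies (ii). Steps 3 and 4 prove that (iv) implies (i).

\medskip\noindent\textbf{Step 1.} Assume (i), and let $\mu$ be the stable limit of $(u^n)\subset\cA$. The $u^n$ are a.s.\ functions of $G$, hence so is $\mu$. We may therefore replace $\omega$ by $G$ in \eqref{eq:beh}. Arguing by induction, we suppose that $\mu$ is behavioural at the stages before $j$.

Fix $b$ and $t$, and take $q\in(0,t)$ with $Q[t_j=q]=Q[t_{j+1}=q]=0$. Put
\[
y:=x|_j,\qquad\iota:=\one_{\{t_{j+1}<q,\ b_{j+1}=b\}}.
\]
We will show that $Q[\iota=1\,|\,G,y]$ has an $\cO^j_t$-measurable version. Letting $q\uparrow t$ then completes the induction. Since $\iota=0$ off $\{t_j<q\}$, we may assume that this event has positive $Q$-probability and condition all laws on it.

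Choose $f_1,f_2,\ldots\in E^*$ that separate points. Then $Z:=(f_k(G))_{k\ge1}$ generates $\sigma(G)$. Let $Z^d$ denote its first $d$ coordinates, and let $V^d_s(y)$ be their covariance matrix under a law of type $H^-(y,s)$.

Under the law of $(\omega,u^n)$, let $M^n$ be the conditional mean of $Z^d$ given $\cO^j_q$. There, $y$ and $\iota$ are $\cO^j_q$-measurable. By Lemma~\ref{lem:cond}, the law of $Z^d-M^n$ given $(y,\iota,M^n)$ is $\mathcal N(0,V^d_q(y))$. The laws of $(y,\iota,Z^d,M^n,V^d_q(y))$ are tight. Let $(y,\iota,Z^d,M',V')$ be a limit in law along a subsequence. By the choice of $q$, its first three components have the same law as under $Q$. Passing to the limit in characteristic functions shows that
\begin{equation}\label{eq:lim}
\text{the law of $Z^d-M'$ given $(y,\iota,M',V')$ is }\mathcal N(0,V').
\end{equation}
The pair $(y,V')$ lies a.s.\ in the closure of the graph of $V^d_q$. For $f\in E^*$ and $t(y)<q$, assumption (i) gives
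\[
\liminf_{y'\to y}\dist(f,H^-(y',q))^2\ge\liminf_{y'\to y}e_f(y',q\wedge T)\ge e_f(y,q\wedge T)\ge\dist(f,H^-(y,t))^2.
\]
Hence $V'\ge V^d_t(y)$ as quadratic forms, and $\mathcal N(0,V')=\mathcal N(0,V'-V^d_t(y))*\mathcal N(0,V^d_t(y))$. Integrating out $M'$ and $V'$ in \eqref{eq:lim}, we obtain for a.e.\ $y$ and $i=0,1$ non-negative measures $\kappa^{i,d}_y$ such that
\begin{equation}\label{eq:factor}
Q[Z^d\in\cdot\,,\ \iota=i\,|\,y]=\kappa^{i,d}_y*\mathcal N(0,V^d_t(y)).
\end{equation}

\noindent\textbf{Step 2.} A Gaussian characteristic function has no zeros, so \eqref{eq:factor} determines $\kappa^{i,d}_y$. These measures are therefore consistent in $d$. By Kolmogorov's theorem they define measures $\kappa^i_y$ on $\R^{\mathbb N}$ with
\[
Q[Z\in\cdot\,,\ \iota=i\,|\,y]=\kappa^i_y*\gamma_y,
\]
where $\gamma_y$ is the law with marginals $\mathcal N(0,V^d_t(y))$.

Let $M$ be the conditional mean of $Z$ given $\cO^j_t$ under $Q$. It is a function of $(Z,y)$. By the induction hypothesis and Lemma~\ref{lem:cond}, given $y$ the variable $Z-M$ is independent of $M$ and has law $\gamma_y$. Uniqueness of deconvolution shows that $\kappa^0_y+\kappa^1_y$ is the law of $M$ given $y$. Thus $\kappa^1_y$ has a density $\rho_y$ with respect to that law, and for Borel $A\subset\R^{\mathbb N}$,
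\[
Q[Z\in A,\ \iota=1\,|\,y]=(\kappa^1_y*\gamma_y)(A)=\E^Q[\rho_y(M)\one_A(Z)\,|\,y].
\]
So for a.e.\ $y$, the conditional probability of $\{\iota=1\}$ given $Z$ under $Q[\,\cdot\,|\,y]$ is $\rho_y(M)$. It follows that $Q[\iota=1\,|\,Z,y]=Q[\iota=1\,|\,M,y]$ a.s. The right side is $\cO^j_t$-measurable, which proves (ii).

\medskip\noindent\textbf{Step 3.} We prepare the converse. For $y\in\cD^j$, let $\cE(y,t)$ be the intersection over $t'>t$ of the $\sigma$-fields formed by the sections at $y$ of the sets in $\cO^j_{t'}$. The definitions give $\cE(y,s)\subset\cE((y,s,b),s)$. By induction on $j$, they also give
\begin{equation}\label{eq:known}
\{u|_{j+1}=(y,s,b)\}\in\cE(y,s)\qquad\text{for }u\in\cA.
\end{equation}
Fix $f\in E^*$ and put
\[
\Sigma_*:=\E[f(G)^2],\qquad\Sigma(y,t):=\Sigma_*-e_f(y,t),\qquad M(y,t):=\E[f(G)\,|\,\cE(y,t)].
\]
Apply Lemma~\ref{lem:cond} to the deterministic control $y$, and use reverse martingale convergence. This shows that, given $\cE(y,t)$, the law of $f(G)$ is $\mathcal N(M(y,t),e_f(y,t))$. We then apply the tower property to $e^{i\lambda f(G)}$. It shows that $M(y,t)$ has law $\mathcal N(0,\Sigma(y,t))$. It also shows that, if $\cE(z,s)\subset\cE(y,t)$, then
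\begin{equation}\label{eq:incr}
\text{the law of $M(y,t)$ given $\cE(z,s)$ is }\mathcal N\big(M(z,s),\Sigma(y,t)-\Sigma(z,s)\big).
\end{equation}

Let $\mathsf P_a$ denote convolution with $\mathcal N(0,a)$. For $0\le S\le\Sigma\le\Sigma_*$, put
\[
w(\zeta,S,\Sigma):=\mathsf P_{\Sigma-S}\big[(\mathsf P_{\Sigma_*-\Sigma}\arctan)^+\big](\zeta).
\]
Each $\mathsf P_a\arctan$ is odd, strictly increasing and $1$-Lipschitz. So $w$ is strictly increasing in $\Sigma$, by the strict form of Jensen's inequality, and
\begin{equation}\label{eq:w}
|w(\zeta,S,\Sigma)-w(\zeta,S,\Sigma')|\le2|\Sigma-\Sigma'|^{1/2}.
\end{equation}

\noindent\textbf{Step 4.} Suppose that $e_f$ is not lower semicontinuous. Then there are $(y^n,t^n)\to(y^\infty,t^\infty)$, with all $y^n\in\cD^j$ having the same modes, such that
\[
\Sigma_n:=\Sigma(y^n,t^n)\to\bar\Sigma>\Sigma_\infty:=\Sigma(y^\infty,t^\infty).
\]
Each $\Sigma(y,\cdot)$ is non-decreasing and right-continuous, so $y^n\ne y^\infty$ for large $n$. After passing to a subsequence, there is an $i\le j$ such that the $y^n$, $n\le\infty$, share their first $i-1$ switches $z$ and have distinct $i$-th switching times $s^n$. Put $S_n:=\Sigma(z,s^n)$. Since $\limsup_n S_n\le S_\infty\le\Sigma_\infty$, we may assume that $S_n<\bar\Sigma$ for all $n$.

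Let $p_n:=2|\Sigma_n-\bar\Sigma|^{1/2}+1/n$ and $p_\infty:=0$, and fix $b\ne b(y^\infty)$. Define
\[
R(x):=\begin{cases}
-p_n,&x=y^n,\ n\le\infty,\\
\arctan f(G)-p_n,&x=(y^n,t^n,b),\ n\le\infty,\\
-2-\sup_np_n,&\text{otherwise.}
\end{cases}
\]
The first two lines define a continuous function on a compact set, and the third value lies below it. Hence $\Psi:=R+(N\wedge(j+1))$ is a bounded usc integrand. With unit costs, $J(u)\le\E[R(u)]$, and equality holds if $N\le j+1$.

The control that follows $y^n$ and then switches to $b$ at time $t^n$ exactly when $M(y^n,t^n)>0$ is admissible. It earns $w(0,0,\Sigma_n)-p_n$. Therefore $v\ge\bar v:=w(0,0,\bar\Sigma)$.

Now let $u\in\cA$. The events $B_n:=\{u|_i=y^n|_i\}$, $n\le\infty$, are disjoint, and $B_n\in\cE(z,s^n)$ by \eqref{eq:known}. On $B_n$,
\[
R(u)\le\one_{\{u|_{j+1}=(y^n,t^n,b)\}}\arctan f(G)-p_n.
\]
Condition first on $\cE(y^n,t^n)$ and then on $\cE(z,s^n)$, using \eqref{eq:known} and \eqref{eq:incr}. With $L_n:=w(M(z,s^n),S_n,\bar\Sigma)$, this yields
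\[
\E[R(u);B_n]\le\E\big[w(M(z,s^n),S_n,\Sigma_n)-p_n;B_n\big]\le\E[L_n;B_n].
\]
The last inequality is strict if $\Prob[B_n]>0$. For $n<\infty$ this follows from \eqref{eq:w}, and for $n=\infty$ from the strict monotonicity of $w$.

Let $s^{n_*}$ be the largest of the times $s^n$, $n\le\infty$. By \eqref{eq:incr}, $L_n=\E[L_{n_*}\,|\,\cE(z,s^n)]$, so $\E[L_n;B_n]=\E[L_{n_*};B_n]$. Off $\bigcup_nB_n$ we have $R(u)<0\le L_{n_*}$. Summing gives
\[
J(u)\le\E[R(u)]<\E[L_{n_*}]=\bar v\le v.
\]
No admissible control is optimal, so (iv) fails.
\end{proof}

\section{Application to SDDEs with controlled volatility}\label{sec:sdde}
We verify the assumptions on the reward for a class of SDDEs that contains the one in \cite{P}. We then return to the problem of gauging a reservoir.

\subsection{The controlled equation}
Let $W$ be an $\bbF$-Brownian motion. Let $\tilde\Pi$ be a compensated $\bbF$-Poisson random measure with intensity $dt\,\nu(dz)$, where $\nu$ is $\sigma$-finite. For $u\in\cU$, let $\xi_t$ be the mode at time $t$, with $\xi_t=b_0$ for $t<\tau_1$. Fix $\delta>0$ and put $\Theta_t:=(\xi_t,\xi_{t-\delta},X_t,X_{t-\delta})$. The $\R^d$-valued state $X=X^u$ starts from a deterministic c\`adl\`ag segment $\chi$ on $[-\delta,0]$. Between switches it solves
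\[
dX_t=a(t,\Theta_t)\,dt+\sigma(t,\Theta_t)\,dW_t+\int\gamma(t,\Theta_{t-},z)\,\tilde\Pi(dt,dz).
\]
Switch $j$ moves the current state $\zeta$ to $h_{\beta_{j-1},\beta_j}(\tau_j,\zeta)$. The reward is
\[
\Psi(u):=\int_0^T\phi(t,\xi_t,X_t)\,dt+\psi(\xi_T,X_T).
\]

\begin{ass}\label{ass:sdde}
All coefficients are Borel, and there are constants $p>2$, $q\in[1,p)$ and $K_0>0$ for which the following hold.
\begin{enumerate}[(i)]
\item The functions $a$ and $\sigma$ are Lipschitz and of linear growth in the two state variables, uniformly in the other variables. The same holds for $\gamma$ with constant $\rho(z)$, where $\int(\rho^2+\rho^p)\,d\nu<\infty$.
\item Each $h_{b,b'}$ is Lipschitz in $(t,\zeta)$ and satisfies $|h_{b,b'}(t,\zeta)|\le K_0\vee|\zeta|$.
\item The functions $\phi$ and $\psi$ are continuous in the state $\zeta$, and $|\phi|+|\psi|\le K_0(1+|\zeta|^q)$.
\item The costs satisfy (ii) and (iii) of Assumption~\ref{ass:basic}. Either they all have lower semicontinuous paths, or they are all adapted, c\`adl\`ag and quasi-left continuous.
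\end{enumerate}
\end{ass}

The standard theory of Lipschitz equations, applied between switches, gives a unique solution for each $u\in\cU$. Two solutions agree before the first time at which their controls differ, so \eqref{eq:loc} holds.

\begin{thm}\label{thm:sdde}
Under Assumption~\ref{ass:sdde}, Problem~1 has a solution for the local information structure of every family with perfect recall. It also has a solution for every Gaussian information structure that satisfies \eqref{eq:sub} and has lower semicontinuous estimation errors.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:reg} and Theorems~\ref{thm:local} and \ref{thm:gauss}, it suffices to show that $\Psi$ is uniformly integrable and insensitive to delays. The constants $K$ and $K_k$ below do not depend on the controls.

\medskip\noindent\textbf{Step 1.} The function $U(\zeta):=((|\zeta|-K_0)^+)^p$ is of class $C^2$, and by (ii) a switch does not increase it. It satisfies
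\[
|U(\zeta+\zeta')-U(\zeta)-\nabla U(\zeta)\cdot\zeta'|\le K\big((1+|\zeta|)^{p-2}|\zeta'|^2+|\zeta'|^p\big).
\]
It\^o's formula and (i) therefore give a local martingale $M$, with $M_0=0$, such that
\[
U(X_t)\le K+K\int_0^t(1+|X_s|^p+|X_{s-\delta}|^p)\,ds+M_t.
\]
Choose stopping times $\varrho_n\uparrow\infty$ that localize $M$ and satisfy $|X|\le n$ on $[0,\varrho_n)$. The bounded function $g_n(t):=\E[|X_t|^p;t<\varrho_n]$ satisfies $g_n(t)\le K+K\int_0^tg_n(s)\,ds$. By the lemmas of Gr\"onwall and Fatou,
\begin{equation}\label{eq:mom}
\sup_{u\in\cU}\ \sup_{t\le T}\E|X^u_t|^p<\infty.
\end{equation}
Thus $\Psi$ is bounded in $L^{p/q}$ and hence uniformly integrable.

\medskip\noindent\textbf{Step 2.} Let $N(u)\le k$, and let $u'$ be an $\eta$-delay of $u$, with $\eta\le1$. Primes refer to $u'$. Write
\[
X_t=\chi(0)+S_t+\sum_{\tau_j\le t}\Delta_j,
\]
where $S$ is the sum of the three integrals in the equation, and
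\[
\Delta_j=h_{\beta_{j-1},\beta_j}(\tau_j,\zeta_j)-\zeta_j,\qquad\zeta_j=\chi(0)+S_{\tau_j}+\sum_{i<j}\Delta_i.
\]
Put $B:=\bigcup_{j\le N}[\tau_j,\tau'_j)$ and $D:=\sum_{j\le N}|S_{\tau_j'}-S_{\tau_j}|$. At a time $t\notin B$, the two controls have made the same switches. So $\xi_t=\xi'_t$, and induction over these switches gives
\begin{equation}\label{eq:diff}
|X_t-X'_t|\le K_k\Big(\eta+D+\sup_{s\le t}|S_s-S_s'|\Big).
\end{equation}
The set $\tilde B:=(B\cup(B+\delta))\cap[0,T]$ has measure at most $2k\eta$. By \eqref{eq:mom} and H\"older's inequality,
\[
\E\int_{\tilde B}\big(1+|\Theta_s|^2+|\Theta'_s|^2\big)\,ds\le K_k\eta^{1-2/p}.
\]
In particular $\E[D^2]\le K_k\eta^{1-2/p}$. Let $g(t):=\E[\sup_{s\le t}|S_s-S_s'|^2]$, which is finite by \eqref{eq:mom}. Apply Doob's inequality, using linear growth on $\tilde B$, and the Lipschitz property with \eqref{eq:diff} off $\tilde B$. This gives
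\[
g(t)\le K_k\eta^{1-2/p}+K_k\int_0^tg(s)\,ds,
\]
so $g(T)\le K_k\eta^{1-2/p}$. Note that $T\notin B$. By \eqref{eq:diff}, as $\eta\to0$ the difference between $(\xi,X)$ and $(\xi',X')$ tends to $0$ in $dt\otimes\Prob$-measure, and at time $T$ in probability. Both limits are uniform in the controls. Together with (iii) and \eqref{eq:mom}, this gives $\sup\E|\Psi(u)-\Psi(u')|\to0$.
\end{proof}

With $\cF^y_s=\cF_s$ and $p=4q$, Theorem~\ref{thm:sdde} contains the existence theorem for SDDEs in \cite{P}. Even in that case it dispenses with several assumptions made there: finite jump activity, local Lipschitz continuity of the rewards, Lipschitz constant one for the maps $h_{b,b'}$, the condition on their compositions, and the condition that excludes switching at time $T$.

\subsection{Gauging a reservoir}
Suppose that the operator can read one coordinate of a linear system, exactly, but only when she switches. Given $y\in\cD$ with mode process $\xi$, let
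\[
dY^y_t=\big(A_{\xi_t}Y^y_t+A'_{\xi_t}Y^y_{t-\delta}\big)\,dt+\sigma_{\xi_t}\,dW_t,\qquad Y^y=0\text{ on }[-\delta,0],
\]
for matrices $A_b$, $A'_b$ and $\sigma_b$. The only reading attached to the history $y$ is $\lambda^\top Y^y_{t(y)}$, received at time $t(y)$, where $\lambda$ is a fixed vector. Deterministic mode-dependent drifts, such as releases of water, may be added without changing the information. Since $\sigma_\xi$ is a step function, the reading is a continuous linear functional of the path $G=W$, and it depends on $W$ only up to time $t(y)$. So we have a Gaussian information structure that satisfies \eqref{eq:sub}.

\begin{prop}\label{prop:gauge}
\begin{enumerate}[(i)]
\item If $\lambda^\top\sigma_b\ne0$ for all $b\in\cI$, then every $e_f$ is continuous. Hence Problem~1 has a solution under Assumptions~\ref{ass:basic} and \ref{ass:reg}, and in particular under Assumption~\ref{ass:sdde}.
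\item If $W$ is scalar and the reading at time $t$ is the volume $\int_0^tW_s\,ds$, then Problem~1 has no solution for some bounded usc integrand $\Psi$ and unit costs.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We identify Wiener integrals with their kernels in $L^2([0,T])$. The kernel of $\lambda^\top Y^y_t$ is $\lambda^\top\Phi^y(t,s)\sigma_{\xi_s}\one_{\{s<t\}}$. Here $\Phi^y(\cdot,s)$ solves the homogeneous delay equation, equals the identity at $s$, and vanishes before $s$. By Gr\"onwall's lemma, $\Phi^y$ is bounded and Lipschitz in $t\ge s$, uniformly in $y$ and $s$, and it depends continuously on $y$ in the supremum norm.

The space $H(y,t)$ does not depend on $t$. It is spanned by the increments $\lambda^\top(Y^y_{t_i}-Y^y_{t_{i-1}})$ with $t_i>t_{i-1}$. These are linearly independent, because the kernel of each is non-zero just before $t_i$, where the earlier kernels vanish. Let $k_i(y)$ be the increments normalized to unit length.

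Let $y^n\to y$. We may assume that the modes, and the set of $i$ with $t^n_i>t^n_{i-1}$, do not depend on $n$. For $i$ in this set there are two cases.
\begin{itemize}
\item If $t_i>t_{i-1}$, then $k_i(y^n)\to k_i(y)$ in norm.
\item Otherwise $\eta_n:=t^n_i-t^n_{i-1}\to0$. The kernel of the increment is $\lambda^\top\sigma_{b_{i-1}}\one_{[t^n_{i-1},t^n_i)}+O(\eta_n)$, uniformly on $[0,T]$, and the first term has norm of order $\eta_n^{1/2}$. So $k_i(y^n)$ is within $o(1)$ of a unit vector supported by $[t^n_{i-1},t^n_i)$.
\end{itemize}
The vectors of the second kind are asymptotically orthonormal and tend weakly to $0$. Hence the Gram matrices of the $k_i(y^n)$ converge to an invertible block diagonal matrix, and the projection of $f$ onto $H(y^n,\cdot)$ converges to its projection onto $H(y,\cdot)$. The existence statements follow from Theorems~\ref{thm:gauss} and \ref{thm:sdde}.

(ii) Fix $t\in(0,T]$ and take $f=W_t$. The histories $y^n:=(t-1/n,b_1,t,b_2)$ converge to $y:=(t,b_1,t,b_2)$. Since $n\int_{t-1/n}^tW_s\,ds\in H(y^n,t)$, we have $e_f(y^n,t)\to0$. But $H(y,t)$ is spanned by $\int_0^tW_s\,ds$, so $e_f(y,t)=t/4$. Theorem~\ref{thm:gauss} gives the claim.
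\end{proof}

In part (ii) the operator has perfect recall, and the readings depend continuously on the switching times. These two properties therefore do not suffice for existence, and the regularization in Theorem~\ref{thm:local} cannot simply be omitted. We do not know a criterion comparable to Theorem~\ref{thm:gauss} for exact observations of a nonlinear SDDE.

\end{document}
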